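\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathcal C}\def\V{\mathcal V}\def\PP{\mathcal P}\def\K{\mathcal K}
\def\one{\mathbf 1}\def\tr{\operatorname{tr}}

\title{The detection boundary for weakly dense signals in high-dimensional heteroscedastic linear hypothesis testing under low moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ We test a linear hypothesis of fixed rank on the means of $k$ populations in $\R^p$. The group sizes diverge and the total sample size is at most polynomial in $p$. The errors have coordinatewise $s$th moments bounded by one and are otherwise arbitrary in each group. Under the alternative, a random fraction $p^{-\rho}$ of the coordinates, $0<\rho<1/2$, carries an effect of $p^{-\tau}$ standard errors. If the weights of the contrast have $\ell_s$-norm $p^{-\beta}$ with $\beta>0$, the minimax detection boundary is
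\[
\tau^*=\max_K\frac{\min(K\beta,1/2)-\rho}{K},
\]
where $K$ runs over the integers $K\ge2$ for unbalanced signs and over the even ones for balanced signs. We prove this for $2<s\le3$, and for $2<s\le4$ when the signs are balanced. The boundary is attained by random integration statistics of order $K$. For $\tau\ge0$, no quadratic test can pass the term $K=2$, whether its weight is fixed or learned from the residuals.

\section{Introduction}

Gene expression arrays, images and asset returns supply many more variables than subjects. The variables are often strongly correlated, skewed and heavy-tailed, and these features change from one group to the next. This paper asks how weak a difference between mean vectors can be detected when nothing but a moment bound is known about the errors.

Let $y_{il}=\mu_i+\varepsilon_{il}\in\R^p$, $l\le n_i$, $i\le k$, be $k$ independent samples, and put $n=\sum_in_i$ and $M=(\mu_1,\ldots,\mu_k)^\top$. The general linear hypothesis testing (GLHT) problem is
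\begin{equation}\label{glht}
H_0:\tilde GM=0\qquad\text{vs.}\qquad H_1:\tilde GM\ne0,
\end{equation}
where $\tilde G$ is a known $q\times k$ matrix of rank $q$. It includes the two-sample problem, one-way MANOVA and tests of contrasts. Bai and Saranadasa (1996) and Chen and Qin (2010) proposed $L^2$-norm tests for two samples, and Zhang et al.\ (2022) treated (\ref{glht}) with unequal covariance matrices. Jiang et al.\ (2024) introduced random integration, which yields a weighted $L^2$-norm. Li et al.\ (2024) extended it to one linear combination of means, and Wang (2026) studied its finite-sample calibration and learned directions, mainly for normal data.

Our starting point is Cao et al.\ (2024), who applied random integration to (\ref{glht}). Their test is aimed at weakly dense signals of nearly the same sign, which they simulate by placing $p^{1-\rho}$ equal effects at random, with $0.1\le\rho\le0.4$. They allow unequal covariance matrices, strong correlation and non-normal errors, and they leave the choice of the weight open. Behind that choice lie two questions. Which weakly dense signals can be detected at all under such broad conditions? Can a suitable weight detect them?

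We answer both for errors with $s$ bounded marginal moments, where $2<s\le3$, or $2<s\le4$ if the signs are balanced. Let $\pi$ be the fraction of affected coordinates and $a$ the effect in standard errors. Let $b$ be the $\ell_s$-norm of the weights that the standardized contrast gives to the observations, so that $b^s$ is Lyapunov's fraction. Up to factors $p^{o(1)}$, detection is possible exactly when
\begin{equation}\label{rule}
\pi a^K\gg b^K+p^{-1/2}\qquad\text{for some }K\ge2,
\end{equation}
where $K$ must be even if the signs are balanced. The best order is close to $\log p/\log(b^{-2})$, so the boundary has infinitely many phases. Quadratic tests are confined to $K=2$. Whenever a higher order is better, every choice of weight therefore loses a power of $p$.

Detection boundaries for randomly located signals go back to Ingster (1997) and Donoho and Jin (2004). Cai et al.\ (2011) treated the range $\rho<1/2$ for independent normal noise. Hall and Jin (2010) and Zhong et al.\ (2013) allowed structured dependence, and Kotekal and Gao (2023) found minimax rates under equicorrelation and related models. The statistics closest to ours are the sums of powers of Xu et al.\ (2016) and the U-statistics of He et al.\ (2021), whose mean tests are analysed under weak dependence. Verzelen and Arias-Castro (2017) used third and fourth moments to cope with an unknown covariance matrix in a mixture problem.

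The main new step is a correction of the $K$th power sum that brings its null standard deviation down from order one to about $b^K+p^{-1/2}$, whatever the dependence. For $K=2$ the correction is a regression on the residuals, an idea familiar from surrogate variable analysis (Leek and Storey, 2008). The lower bound combines the rare-event construction of Bahadur and Savage (1956) with moment matching as in Lepski et al.\ (1999) and Cai and Low (2011).

Section 2 constructs the test and states the results. Section 3 evaluates the boundary in some designs, and Section 4 lists what remains open. The proofs are in the Appendix.

\section{Test procedure and main results}

\subsection{Test procedure}

As in Cao et al.\ (2024), replace $\tilde G$ by $G=(\tilde GD\tilde G^\top)^{-1/2}\tilde G$, where $D=\operatorname{diag}(1/n_1,\ldots,1/n_k)$. A row $g$ of $G$ gives the weight $\gamma_i=g_i/n_i$ to each observation of group $i$, and $\sum_in_i\gamma_i^2=1$. For $s>2$ define
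\begin{equation}\label{b}
b=\max_{g}\Big(\sum_{i=1}^kn_i|\gamma_i|^s\Big)^{1/s}\le1,\qquad b_K=b+p^{-1/(2K)},
\end{equation}
where the maximum is over the rows of $G$.

Fix a row $g$, an order $K\ge2$ and $\eta\in(0,1/K)$. Take $K+2$ disjoint parts of size $\lfloor n_i/(K+2)\rfloor$ from each group. With $\bar y_i^{(l)}$ the mean of part $l$, set
\[
x_l=\sum_{i=1}^kg_i\bar y_i^{(l)},\qquad l=1,\ldots,K.
\]
These vectors are independent with mean $M^\top g$. The average $p^{-1}\sum_jx_{1j}\cdots x_{Kj}$ is unbiased for the $K$th moment of the coordinates of $M^\top g$, but its variance can be of order one. We correct it in three steps.

\medskip\noindent\emph{Step 1: corrected products.}
A \emph{dictionary} $\C$ is a finite family of vectors $z_c\in\R^p$. Write $z^{(j)}=(z_{cj})_{c\in\C}$ for the list of their $j$th coordinates. Let $w(\delta)$ be a product density on $\R^{\C}$ whose factors have mean zero and variance one. Let $\V=\V(\C)$ be the space of $p$-tuples $F=(F_1,\ldots,F_p)$ of multilinear (that is, square-free) polynomials in $\delta$. Give it the inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$ defined by
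\[
|F|_j^2=\int F_j(\delta)^2w(\delta)\,d\delta,\qquad \|F\|^2=\frac1p\sum_{j=1}^p|F|_j^2 .
\]
The integral is the sum of the squared coefficients of $F_j$, so the particular $w$ does not matter. We regard $x\in\R^p$ as a tuple of constants and write $xF=(x_jF_j)_j$. Let $\Pi_t$ be the orthogonal projection of $\V$ onto
\[
\PP_t=\big\{\big(f(z^{(j)}+\delta)\big)_{j\le p}:\ f\text{ multilinear of degree at most }t\big\}.
\]
Thus $\Pi_t$ is a polynomial regression across the $p$ coordinates, regularized by random integration.

For vectors $x_1,\ldots,x_m$ and $U\subset[m]=\{1,\ldots,m\}$, let $x^U$ be the coordinatewise product of the $x_l$ with $l\in U$. Put $h_\emptyset=\one$ and, for nonempty $A\subset[m]$,
\begin{equation}\label{psi}
h_A=-\Pi_{|A|}\sum_{\emptyset\ne U\subset A}x^Uh_{A\setminus U},\qquad
\psi_\C(x_1,\ldots,x_m)=\int\sum_{U\subset[m]}x^Uh_{[m]\setminus U}\;w(\delta)\,d\delta .
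\end{equation}
The vector $\psi_\C\in\R^p$ is linear in each argument. For $m=1$ it is the residual from a ridge regression of $x_{1j}$ on $z^{(j)}$.

\medskip\noindent\emph{Step 2: a dictionary of degree $m$.}
Let $\ell_t=2^tp^{-1/(2m)}$ for those $t=0,1,\ldots$ with $\ell_t\le1$. For $v\in\R^p$, let $v^{[t]}$ keep the entries with $\ell_{t-1}<|v_j|\le\ell_t$ and set the others to zero, where $\ell_{-1}=0$. Let
\[
R=\Big\lceil\frac{K\log n}{\eta\log p}\Big\rceil,\qquad \mathcal L=\{p^{-\eta},2p^{-\eta},\ldots,Rp^{-\eta}\}.
\]
For each group $i$, level $t$ and $\lambda\in\mathcal L$, draw an independent Poisson number with mean $n_ip^{-\eta}$. Put that many vectors
\[
\lambda\,\ell_t^{-1}(\gamma_id_i)^{[t]}
\]
into the dictionary, where each $d_i$ is the difference of a new pair of observations from group $i$.

\medskip\noindent\emph{Step 3: the statistic.}
Let $m_1=\lfloor K/2\rfloor$ and $m_2=\lceil K/2\rceil$. Build dictionaries $\C_1$ and $\C_2$ of degrees $m_1$ and $m_2$ from parts $K+1$ and $K+2$, and define
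\begin{equation}\label{T}
T_{n,K}=\big\langle\psi_{\C_1}(x_1,\ldots,x_{m_1}),\ \psi_{\C_2}(x_{m_1+1},\ldots,x_K)\big\rangle .
\end{equation}
If a part runs out of observations, set $T_{n,K}=0$. The test $\phi_{K,\eta}$ rejects $H_0$ when
\begin{equation}\label{reject}
|T_{n,K}|>p^{3K\eta}\,b_K^K\qquad\text{for some row }g\text{ of }G.
\end{equation}
For fixed $K$ and $\eta$, it requires only least squares problems of size polynomial in $n$ and $p$.

\subsection{Main results}

All limits are taken as $p\to\infty$, and $k$, $n_i$ and $G$ may depend on $p$. We use three conditions.
\begin{enumerate}
\item[(C1)] The errors $\varepsilon_{il}$ are independent, identically distributed within each group, and have mean zero. For a given $s\in(2,4]$, $E|\varepsilon_{ilj}|^s\le1$ for every group $i$ and coordinate $j$.
\item[(C2)] The rank $q$ is fixed, $\min_in_i\to\infty$, $\log n=O(\log p)$, and $b=p^{-\beta+o(1)}$ for some $\beta>0$.
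\item[(C3)] Under $H_1$, $GM=u\theta^\top$ for a nonrandom unit vector $u\in\R^q$, and $\theta=a\zeta$. The $\zeta_j$ are i.i.d., independent of the errors, and take the values $0,\pm1$, with $\Pr(\zeta_j=\pm1)=\pi(1\pm\kappa)/2$. Here $\pi=p^{-\rho}$ and $a=p^{-\tau+o(1)}$, and $\rho\in(0,1/2)$, $\tau\in\R$ and $\kappa\in[0,1]$ are fixed.
\end{enumerate}
The \emph{risk} of a test is its largest type I error plus its largest type II error, the latter averaged over $\theta$. The suprema are over the error laws in C1, over $u$, and over the part of $M$ that $GM$ leaves free.

\begin{remark}\rm
C1 imposes no structure on the dependence or the skewness, and no relation between the groups. After rescaling, it contains the factor model of Cao et al.\ (2024) with bounded variances. C2 allows many groups, whose sizes may be very unequal and may grow arbitrarily slowly. In C3 all effects have the same sign if $\kappa=1$, and the signs are balanced if $\kappa=0$. The unit of $a$ is the standard error at unit variances.
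\end{remark}

Call $K$ \emph{admissible} if $s\lceil K/2\rceil\le2K$. Every even $K$ is admissible, and every $K\ge2$ is admissible when $s\le3$.

\begin{theorem}\label{null}
Assume C1 and C2, and let $K$ be admissible. For all large $p$, uniformly under $H_0$,
\[
E(T_{n,K})=0,\qquad E(T_{n,K}^2)\le p^{4K\eta}\,b_K^{2K}.
\]
Hence the size of $\phi_{K,\eta}$ is at most $qp^{-2K\eta}$.
\end{theorem}

Let $\K=\{2,3,4,\ldots\}$ if $\kappa>0$, and $\K=\{2,4,6,\ldots\}$ if $\kappa=0$. Define
\begin{equation}\label{tau}
\tau_K=\frac{\min(K\beta,1/2)-\rho}{K},\qquad\tau^*=\max_{K\in\K}\tau_K .
\end{equation}
The sequence $\tau_K$ increases while $K\le1/(2\beta)$, and it is positive and decreasing for $K\ge1/(2\beta)$. So $\tau^*>0$, and the maximum is attained at an element of $\K$ next to $1/(2\beta)$.

\begin{theorem}\label{lower}
Under C1--C3, if $\tau>\tau^*$, then every sequence of tests has risk at least $1-o(1)$.
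\end{theorem}

Call a test \emph{quadratic} if it rejects when $Q(\bar y_1,\ldots,\bar y_k)>0$, where $Q$ is a polynomial of degree at most two whose coefficients are arbitrary functions of the residuals $y_{il}-\bar y_i$.

\begin{theorem}\label{quad}
Under C1--C3, if $\tau>\tau_2$ and $\tau\ge0$, then every sequence of quadratic tests has risk at least $1-o(1)$.
\end{theorem}

\begin{remark}\rm
The test of Cao et al.\ (2024) is quadratic for every weight density, with independent or dependent components. It remains so if the weight and the critical value are learned from the residuals. Theorems \ref{lower} and \ref{quad} concern the whole class C1. They do not assert the same limits for smaller classes, such as normal errors or the factor model.
\end{remark}

\subsection{Power of the proposed test}

\begin{theorem}\label{power}
Assume C1--C3. If $K\in\K$ is admissible and $\max(\tau,0)+2K\eta<\tau_K$, then the risk of $\phi_{K,\eta}$ tends to zero.
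\end{theorem}

Together with Theorem \ref{lower}, this gives the detection boundary.

\begin{theorem}\label{main}
Assume C1--C3, and suppose that $2<s\le3$, or that $2<s\le4$ and $\kappa=0$.\\
(1) If $\tau>\tau^*$, the minimax risk tends to one.\\
(2) There is a test, not depending on $\rho$, $\tau$, $\kappa$ or $u$, whose risk tends to zero whenever $\tau<\tau^*$.\\
The same conclusions hold for $3<s\le4$ and $\kappa>0$ if the maximum in (\ref{tau}) is attained at an admissible order.
\end{theorem}

\begin{remark}\rm
Effects of order $\sqrt{\log p}$, as in the simulations of Cao et al.\ (2024), have $\tau=0$. By Theorem \ref{power} with a large even $K$, they are detectable under C1--C3 for every $\rho<1/2$ and $\beta>0$. By Theorem \ref{quad}, every quadratic test fails against them in the minimax sense once $\rho>2\beta$.
\end{remark}

\section{Examples}

The numbers below are evaluations of (\ref{tau}). They are not simulation results.

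\subsection{The MANOVA problem}

Let $k$ be fixed and $n_i\asymp n\asymp p^\nu$. Then $b\asymp n^{1/s-1/2}$ and $\beta=\nu(1/2-1/s)$. Table 1 takes $s=3$. When $n\asymp p$ and the signs are unbalanced, a cubic statistic is optimal, and it beats all quadratic tests at every $\rho$. When $n\asymp p^{3/5}$, the optimal order for these signs is five. A common sign helps by making odd orders available. The order $K=1$, which is the sum of the coordinates, does not appear because one factor common to all coordinates can mask it.

\begin{table}[ht]
\centering
\caption{Exponents for $s=3$, with optimal orders in parentheses. A larger exponent means that weaker signals are detectable.}
\begin{tabular}{llrrrr}
\hline
 & & $\rho=0.1$ & $\rho=0.2$ & $\rho=0.3$ & $\rho=0.4$\\
\hline
$\nu=1$ & $\tau_2$ & $0.117$ & $0.067$ & $0.017$ & $-0.033$\\
 & $\tau^*$, $\kappa=0$ & $0.117\ (2)$ & $0.075\ (4)$ & $0.050\ (4)$ & $0.025\ (4)$\\
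 & $\tau^*$, $\kappa>0$ & $0.133\ (3)$ & $0.100\ (3)$ & $0.067\ (3)$ & $0.033\ (3)$\\
$\nu=3/5$ & $\tau_2$ & $0.050$ & $0$ & $-0.050$ & $-0.100$\\
 & $\tau^*$, $\kappa=0$ & $0.075\ (4)$ & $0.050\ (4,6)$ & $0.033\ (6)$ & $0.017\ (6)$\\
 & $\tau^*$, $\kappa>0$ & $0.080\ (5)$ & $0.060\ (5)$ & $0.040\ (5)$ & $0.020\ (5)$\\
\hline
\end{tabular}
\end{table}

\subsection{The GLHT problem with many groups}

Let all groups have size $n_0\to\infty$. For the contrast between one half of the groups and the other half, $b=n^{1/s-1/2}$. The boundary is then that of two samples of total size $n$, although each group has its own error law and $n_0$ may grow very slowly. For the contrast between one group and the average of the rest, $b\asymp n_0^{1/s-1/2}$, so further groups do not move the boundary. For any single contrast and $s=4$,
\[
b^{-4}=\Big\{\sum_{i=1}^k(g_i^2/n_i)^2/n_i\Big\}^{-1}.
\]
This is the Welch--Satterthwaite number of degrees of freedom of the contrast at unit variances, with $n_i$ in place of $n_i-1$.

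\section{Concluding remarks}

In the range of Theorem \ref{main}, the design affects the detection boundary only through Lyapunov's fraction, and reaching the boundary requires choosing the order of the statistic. Several cases remain open. For $3<s\le4$ and unbalanced signs, our bounds do not meet when the only optimal order is odd and inadmissible. We have not determined the boundary for $s>4$ or within the factor model. The results are sharp in the exponent only, and the critical value in (\ref{reject}) uses the moment bound and is not tuned for small samples. Finally, the proofs use the assumption that the locations of the effects are unrelated to the error law.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $p$ is large. The constants $C,c>0$ do not depend on $p$, the means or the error laws. Let $\mathbb B=[-1,1]^p$, and let $e_j$ be the $j$th coordinate vector. On $\R^p$, $\|v\|^2=p^{-1}\sum_jv_j^2$, while $\|\cdot\|_2$ is the Euclidean norm. Multiplication by a vector of $\mathbb B$ is a self-adjoint contraction of $\V$, and integration against $w$ is a contraction from $\V$ to $\R^p$.

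By C2, $R$ is bounded. The number of pairs that a dictionary needs from group $i$ is therefore Poisson with mean at most $n_ip^{-\eta/2}$, while $cn_i$ pairs are available. A shortage in some group has probability at most $kp^{-c\min_in_i}\to0$, and this event is independent of the data. We may thus analyse the statistic with an unlimited supply of pairs. A dictionary is then a Poisson process on $\mathbb B$ with intensity
\begin{equation}\label{nu}
\nu=p^{-\eta}\sum_t\sum_{\lambda\in\mathcal L}\nu_t^{\lambda},\qquad
\nu_t=\sum_in_i\operatorname{Law}\{\ell_t^{-1}(\gamma_id_i)^{[t]}\},
\end{equation}
where a superscript $\lambda$ denotes the image of a measure under $z\mapsto\lambda z$. The dictionaries do not involve the means. The two dictionaries, $\theta$ and the vectors $x_l^0=x_l-M^\top g$ are mutually independent.

Expanding (\ref{psi}) shows that $\psi_\C$ is a signed sum of a bounded number of \emph{chains}
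\begin{equation}\label{chain}
\int O_m\,x_{l_m}\cdots O_2\,x_{l_2}\,O_1\,x_{l_1}\one\;w(\delta)\,d\delta,\qquad O_t\in\{I,\Pi_t\},
\end{equation}
where $(l_1,\ldots,l_m)$ is a permutation of $[m]$. The only term without a projection is $+x^{[m]}$. In particular,
\begin{equation}\label{bounded}
\|\psi_\C(x_1,\ldots,x_m)\|\le C\qquad\text{for }x_1,\ldots,x_m\in\mathbb B.
\end{equation}

\begin{lemma}\label{lev}
With probability tending to one, a dictionary of degree $m$ satisfies
\[
\max_j|F|_j^2\le p^{t/m-\eta/2}\|F\|^2\qquad\text{for all }F\in\PP_t,\ 1\le t\le m.
\]
\end{lemma}

\noindent\emph{Proof.}
The variable $X_j=\|z^{(j)}\|_2^2$ is compound Poisson with jumps at most one, and
\[
EX_j\le p^{-\eta}\sum_{\lambda\in\mathcal L}\lambda^2\ell_0^{-2}\sum_in_iE(\gamma_id_{ij})^2\le Cp^{1/m-3\eta}.
\]
Since $Ee^{X_j}\le e^{2EX_j}$, a union bound gives $\max_jX_j\le N:=p^{1/m-\eta}$ with probability tending to one.

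Let $f$ be multilinear of degree at most $t$. The Cauchy--Schwarz inequality applied to its coefficients gives $\|\partial_vf\|_{L^2(w)}\le\sqrt t\,\|v\|_2\|f\|_{L^2(w)}$. Taylor's formula with $v=z^{(j)}-z^{(j')}$ then gives $|F|_j^2\le CN^t|F|_{j'}^2$ for $F\in\PP_t$. Average over $j'$. \hfill$\square$

\medskip
The next lemma is the central estimate. It bounds the second moment of the corrected product in every direction.

\begin{lemma}\label{flat}
Let $\C$ be a dictionary of degree $m$. Let each of $\omega_1,\ldots,\omega_m$ be either one of the measures $\nu_t$ in (\ref{nu}) or a probability measure on $\mathbb B$. Then, for every fixed $v\in\R^p$,
\[
E\int\langle v,\psi_\C(x_1,\ldots,x_m)\rangle^2\prod_{l=1}^m\omega_l(dx_l)\le Cp^{3m\eta}\|v\|^2 .
\]
\end{lemma}

\noindent\emph{Proof.}
Fix $x_1,\ldots,x_m\in\mathbb B$. Enlarge $\C$ by the vectors $\lambda x_1,\ldots,\lambda x_m$, with new variables $\delta_1',\ldots,\delta_m'$. Let $\Pi_m'$ be the projection of degree $m$ for the enlarged dictionary, and put
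\[
B(\lambda)=\langle v,\Pi_m'(\delta_1'\cdots\delta_m')\rangle .
\]
We bound $B$ on the grid $\mathcal L$ and then recover $\psi_\C$ from these values.

\emph{(a) A bound on the grid.}
For any dictionary, the monomials $\delta^S=\prod_{c\in S}\delta_c$, repeated in all $p$ components, are orthonormal in $\V$. By Bessel's inequality,
\begin{equation}\label{bessel}
\sum_{|S|=m}\langle v,\Pi_m\delta^S\rangle^2=\sum_{|S|=m}\langle\Pi_mv,\delta^S\rangle^2\le\|v\|^2 .
\end{equation}
We use the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). It states that, for a Poisson process $\mathcal X$ of finite intensity $\nu'$ and measurable $f\ge0$,
\[
E\sum f(z_1,\ldots,z_m;\mathcal X)=\int Ef(z_1,\ldots,z_m;\mathcal X\cup\{z_1,\ldots,z_m\})\prod_l\nu'(dz_l),
\]
where the sum is over ordered tuples of distinct members of $\mathcal X$, counted with multiplicity.

Fix $\lambda\in\mathcal L$. Let $\mathcal X$ be the union of $\C$ and an independent Poisson process whose intensity is the sum of $\omega_l^\lambda$ over those $\omega_l$ that are probability measures. The added process is empty with probability at least $e^{-m}$. The intensity of $\mathcal X$ dominates $p^{-\eta}\omega_l^\lambda$ for every $l$. Apply the Mecke equation to (\ref{bessel}) for $\mathcal X$, and on its right side keep only the event that the added process is empty. This gives
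\begin{equation}\label{grid}
E\int B(\lambda)^2\prod_l\omega_l(dx_l)\le m!\,e^mp^{m\eta}\|v\|^2,\qquad\lambda\in\mathcal L.
\end{equation}

\emph{(b) Expansion at zero.}
Identify the enlarged space with the orthogonal sum $\bigoplus_{A\subset[m]}\V(\C)$, in which component $A$ is the coefficient of $\prod_{l\notin A}\delta_l'$. Then $v$ lies in component $[m]$. The monomial $\delta_1'\cdots\delta_m'$ is the element $\iota$ that equals $\one$ in component $\emptyset$ and zero elsewhere.

Let $\Pi=\bigoplus_A\Pi_{|A|}$. The range of $\Pi_m'$ consists of the sums $\sum_Af_A\prod_{l\notin A}(\lambda x_l+\delta_l')$ with $f_A\in\PP_{|A|}$. These are the elements $(I+H)f$ with $f=\Pi f$, where
\[
(Hf)_A=\sum_{\emptyset\ne U\subset A}\lambda^{|U|}x^Uf_{A\setminus U}.
\]
Since $H^*\iota=0$, the normal equations for $\Pi_m'\iota=(I+H)f$ are $\Pi(I+H^*)(I+H)f=\iota$. Hence, for small $\lambda$,
\begin{equation}\label{neumann}
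B(\lambda)=\Big\langle v,\ (I+H)\sum_{r\ge0}\{-\Pi(H+H^*+H^*H)\}^r\iota\Big\rangle .
\end{equation}
Both $H$ and $H^*$ are polynomials in $\lambda$ with no constant term and with coefficients of norm at most $C$. So (\ref{neumann}) extends analytically to a disc $|\lambda|\le c$, on which it is bounded by $C\|v\|$. These constants depend only on $m$.

In (\ref{neumann}), each factor $\lambda^{|U|}$ either adds $U$ to the index of the component, through $H$, or removes it, through $H^*$. Passing from $\emptyset$ to $[m]$ takes at least $m$ powers of $\lambda$, and exactly $m$ only if nothing is removed. The coefficient of $\lambda^m$ is therefore unchanged if $H^*$ is deleted. The recursion (\ref{psi}) says that $(I+\Pi H)^{-1}\iota=(\lambda^{|A|}h_A)_A$. It follows that
\[
\lambda^{-m}B(\lambda)=\langle v,\psi_\C\rangle+\sum_{r\ge1}c_r\lambda^r,\qquad|c_r|\le C^{r+1}\|v\|.
\]

\emph{(c) Extrapolation.}
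An $R$th finite difference annihilates polynomials of degree less than $R$. Thus
\[
\langle v,\psi_\C\rangle=\sum_{r=1}^R(-1)^{r-1}\binom Rr(rp^{-\eta})^{-m}B(rp^{-\eta})+O(p^{-\eta R}\|v\|).
\]
Square, integrate and use (\ref{grid}). The remainder contributes at most $C\|v\|^2$, because each $\omega_l$ has mass at most $n$ and $p^{-\eta R}\le n^{-K}$. \hfill$\square$

\medskip
We need two elementary facts.

(F1) Let $\Phi$ be a multilinear form, and let $X_1,\ldots,X_m$ be independent with $\Gamma_l=EX_lX_l^\top$. Then $E\Phi(X_1,\ldots,X_m)^2$ is the quadratic form of $\Gamma_1\otimes\cdots\otimes\Gamma_m$ at the coefficients of $\Phi$. It is linear in each $\Gamma_l$ and increasing in the semidefinite order.

(F2) If $\Gamma\succeq0$ has diagonal entries at most $\sigma^2$, then $\Gamma\preceq8\sigma^2\log p\int zz^\top\omega(dz)$ for some probability measure $\omega$ on $\mathbb B$. To see this, let $Z\sim N(0,\Gamma)$. The event $\mathcal A=\{\max_j|Z_j|>2\sigma\sqrt{\log p}\}$ has probability at most $2/p\le1/12$. By the Cauchy--Schwarz inequality, $E(v^\top Z)^21_{\mathcal A}\le v^\top\Gamma v/2$. Take $\omega$ to be the law of $Z1_{\mathcal A^c}/(2\sigma\sqrt{\log p})$.

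For $S\subset[K]$ and $v\in\R^p$, let $\Lambda_S(v)$ be the right side of (\ref{T}) with $x_l$ replaced by $v$ for $l\in S$ and by $x_l^0$ for $l\notin S$.

\begin{lemma}\label{second}
If $K$ is admissible, then $E\Lambda_S(v)^2\le p^{4K\eta}\,b_K^{2(K-|S|)}$ for all $S\subset[K]$ and all fixed $v\in\mathbb B$.
\end{lemma}

\noindent\emph{Proof.}
By homogeneity it suffices to show that $E\Lambda_S(b_Kv)^2\le p^{4K\eta}b_K^{2K}$. Let $\psi$ be one of the two factors in $\Lambda_S(b_Kv)$, and let $m$ be its degree. Define the symmetric operator $\Omega$ by $\langle y,\Omega y\rangle=E\langle y,\psi\rangle^2$, where the expectation includes the dictionary. Put $r=K/(K-m)$, so that $s\le2r$ by admissibility. We claim that
\begin{equation}\label{schatten}
(\tr\Omega^r)^{1/r}\le p^{4m\eta}\,b_K^{2m}.
\end{equation}
The two factors are independent, and their exponents satisfy $1/r_1+1/r_2=1$. So $E\Lambda_S(b_Kv)^2=\tr(\Omega_1\Omega_2)$, and the lemma follows from (\ref{schatten}) and H\"older's inequality for traces.

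To prove (\ref{schatten}), split $\gamma_id_i$ into level $0$, the levels $t\ge1$ with $\ell_t\le b$, and a remainder, labelled $\infty$. The nonzero entries of the remainder exceed $b/2$ in absolute value. There are $O(\log p)$ pieces, so
\[
\operatorname{Cov}(x_l^0)\preceq C\sum_in_i\gamma_i^2E(d_id_i^\top)\preceq C\log p\sum_t\Gamma_t,\qquad
\Gamma_t=\sum_in_iE\big\{(\gamma_id_i)^{[t]}(\gamma_id_i)^{[t]\top}\big\}.
\]
For each $j$ we have $\sum_in_iE(\gamma_id_{ij})^2\le2$ and $\sum_in_iE|\gamma_id_{ij}|^s\le2^sb^s$. Hence each matrix $\Gamma$ in the following table has diagonal entries at most $C\sigma^2$:
\[
\begin{array}{c|cccc}
\Gamma&\Gamma_0&\Gamma_t\ (1\le t<\infty)&\Gamma_\infty&b_K^2vv^\top\\\hline
\sigma^2&1&\ell_t^{2-s}b^s&b^2&b_K^2\\
\alpha^2&\ell_0^2&\ell_t^2&b^2&b_K^2
\end{array}
\]
Each also satisfies $\Gamma\preceq C\alpha^2\log p\int zz^\top\omega(dz)$ for a measure $\omega$ allowed in Lemma \ref{flat}. In the first two columns take $\omega=\nu_t$, and in the last two use (F2).

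By (F1), $\Omega$ is at most $(C\log p)^m$ times a sum of $O(\log^mp)$ operators $\Omega'$, each obtained by assigning one matrix from the table to each argument. Lemma \ref{flat} bounds the operator norm of $\Omega'$, while (F2) and (\ref{bounded}) bound its trace:
\[
\|\Omega'\|_{\rm op}\le(C\log p)^mp^{3m\eta}\prod_l\alpha_l^2,\qquad
\tr\Omega'\le(C\log p)^m\prod_l\sigma_l^2 .
\]
Now $(\tr\Omega'^r)^{1/r}\le\|\Omega'\|_{\rm op}^{1-1/r}(\tr\Omega')^{1/r}$. In the four columns, $\alpha^{2-2/r}\sigma^{2/r}$ equals
\[
p^{-1/K},\qquad\ell_t^{2-s/r}b^{s/r},\qquad b^2,\qquad b_K^2 .
\]
Each is at most $b_K^2$, the second because $\ell_t\le b$ and $s\le2r$. Absorbing the logarithms into $p^{m\eta}$ proves (\ref{schatten}). \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{null}}

\noindent Under $H_0$, $T_{n,K}=\Lambda_\emptyset$. Given the dictionaries, this is a multilinear form in independent centred vectors, so its mean is zero. Lemma \ref{second} gives the second moment. Chebyshev's inequality and a union bound over the rows of $G$ give the size. \hfill$\square$

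\bigskip
For the lower bounds, let $b'=b/\log p$, let $\xi^1$ be uniform on $b'\mathbb B$, and let $W\sim N(0,I_p)$. Random vectors introduced separately are independent.

\begin{lemma}\label{match}
Let $\vartheta\in\mathbb B$ have i.i.d.\ centred coordinates with
\begin{equation}\label{mom}
|E\vartheta_1^r|\le C^rp^{-c-\min(r\beta,1/2)}\qquad\text{for all }r\ge2.
\end{equation}
Then there is a random vector $\xi^0\in b'\mathbb B$ such that the total variation distance between $\xi^0+W/4$ and $\xi^1+\vartheta+W/4$ tends to zero.
\end{lemma}

\noindent\emph{Proof.}
Let $r_0=\lfloor1/(2\beta)\rfloor$, and let $U$ be uniform on $[-1,1]$. By (\ref{mom}),
\[
\Delta_r:=E(U+\vartheta_1/b')^r-EU^r\to0,\qquad0\le r\le r_0.
\]
Let $P$ be the polynomial of degree at most $r_0$ with $E\{U^rP(U)\}=\Delta_r$ for these $r$. Then $P\to0$ uniformly on $[-1,1]$, so $(1+P)/2$ is a probability density there. Give the coordinates of $\xi^0/b'$ this density, independently. The variables $Y_0=\xi^0_1$ and $Y_1=\xi^1_1+\vartheta_1$ then have equal moments up to order $r_0$.

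Since $(r_0+1)\beta>1/2$, the binomial formula and (\ref{mom}) give $|EY_0^r|+|EY_1^r|\le C^rp^{-1/2-c'}$ for all $r>r_0$ and some $c'>0$. Let $f_i$ be the density of $W_1+4Y_i$, and let $\varphi$ be the standard normal density. Because $EY_1=0$, Jensen's inequality gives $f_1\ge\varphi\exp(-8EY_1^2)\ge c\varphi$. The Hermite expansion of $f_i/\varphi$ now yields
\[
\int\frac{(f_0-f_1)^2}{f_1}\le C\sum_{r>r_0}\frac{16^r(EY_0^r-EY_1^r)^2}{r!}=o(1/p).
\]
So the chi-square divergence between the $p$-fold products tends to zero. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{lower}}

\noindent Let $g$ attain the maximum in (\ref{b}), and define
\[
v_i=\frac{\operatorname{sgn}(\gamma_i)|\gamma_i|^{s-1}}{b^s},\qquad
\epsilon_i=\frac{|\gamma_i|^s}{b^s\log p}.
\]
Then $g^\top v=1$, so $\|Gv\|_2\ge1$, and $\sum_in_i\epsilon_i=1/\log p$. Put $\tilde v=v/\|Gv\|_2$, $u=G\tilde v$ and $v^0=DG^\top u$. Thus $\|u\|_2=1$, $Gv^0=u$ and $\sum_in_i(v_i^0)^2=1$.

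Take independent $Z_{il}\sim N(0,I_p)$, $f_{il}\sim N(0,1)$ and $I_{il}\sim\text{Bernoulli}(\epsilon_i)$. For fixed $\xi\in b'\mathbb B$, set
\[
\varepsilon_{il}=\tfrac14Z_{il}+\tfrac14f_{il}\one+\tilde v_i(1-I_{il}/\epsilon_i)\,\xi,\qquad
\mu_i=v_i^0\theta+(v_i^0-\tilde v_i)\,\xi,
\]
where the last term of $\varepsilon_{il}$ is zero if $\gamma_i=0$. Then $GM=u\theta^\top$ and $E\varepsilon_{il}=0$. Each coordinate of that last term has $s$th absolute moment at most
\[
2|v_i|^s\epsilon_i^{1-s}b'^s=2/\log p.
\]
Each coordinate of the normal part has $L^4$-norm less than $1/2$. So C1 holds for every $\xi\in b'\mathbb B$.

With probability at least $1-1/\log p$, all $I_{il}$ vanish, and the data are
\begin{equation}\label{ideal}
y_{il}=v_i^0(\theta+\xi)+\tfrac14Z_{il}+\tfrac14f_{il}\one .
\end{equation}
Replacing $\theta$ by $\vartheta=\theta-\kappa\pi a\one$ in (\ref{ideal}) amounts to shifting the normal array $(f_{il})$ by a vector of length $4\kappa\pi a\to0$. It changes the law by $o(1)$ in total variation.

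Let $W=\sum_{i,l}v_i^0Z_{il}\sim N(0,I_p)$, which is independent of the vectors $Z_{il}-v_i^0W$. The centred model is
\begin{equation}\label{ideal2}
y_{il}=v_i^0(\vartheta+\xi+W/4)+\tfrac14(Z_{il}-v_i^0W)+\tfrac14f_{il}\one .
\end{equation}
It is a fixed function of $\vartheta+\xi+W/4$ and of independent noise.

We check (\ref{mom}). Since $\tau>\tau^*>0$, we have $a\le p^{-\tau^*-c}$ and $\vartheta\in\mathbb B$. For $r\in\K$,
\[
|E\vartheta_1^r|\le C^r\pi a^r\le C^rp^{-\rho-r\tau_r-c}=C^rp^{-c-\min(r\beta,1/2)}.
\]
For $r\ge2$ outside $\K$, the moment is zero by symmetry. Draw $\xi=\xi^1$ under $H_1$, and take $\theta=0$ and $\xi=\xi^0$ under $H_0$. By Lemma \ref{match}, the two mixtures are at total variation distance $o(1)$. The two averaged errors of any test therefore sum to $1-o(1)$, and the risk is at least this sum. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{quad}}

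\noindent The reduction to (\ref{ideal2}) needs only $\pi a\to0$, which holds for $\tau\ge0$. Let $\sigma^2=E\vartheta_1^2\le\pi a^2$, and let $\vartheta'$ have independent coordinates equal to $\pm\sigma$ with equal probabilities. Since $\tau>\tau_2$, we have $\sigma^2\le p^{-c-\min(2\beta,1/2)}$, so $\vartheta'$ satisfies (\ref{mom}). By Lemma \ref{match}, model (\ref{ideal2}) with $(\vartheta',\xi^1)$ is within $o(1)$ of a mixture of null laws. It remains to show that replacing $\vartheta'$ by $\vartheta$ changes the rejection probability of a quadratic test by $o(1)$.

Condition on $\xi^1$, the $f_{il}$ and the $Z_{il}-v_i^0W$. This fixes the residuals. The test then rejects when $Q(W+4\vartheta)>0$, for a fixed polynomial $Q(x)=Q_0+Q_1^\top x+x^\top Q_2x$ with $Q_2$ symmetric. If $Q$ is constant, there is nothing to prove. Otherwise scale it so that $\operatorname{Var}Q(W)=\|Q_1\|_2^2+2\tr Q_2^2=1$. The difference
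\[
Q(W+4\vartheta)-Q(W)=4\vartheta^\top(Q_1+2Q_2W)+16\vartheta^\top Q_2\vartheta
\]
has mean $16\sigma^2\tr Q_2$ and variance at most $C(\sigma^2+E\vartheta_1^4)\le C\pi(a^2+a^4)\to0$. For $\vartheta'$ the mean is the same and the same variance bound holds.

By Carbery and Wright (2001, Theorem 8), a polynomial of degree at most two with unit variance satisfies $\sup_x\Pr\{|Q(W)-x|\le\epsilon\}\le C\sqrt\epsilon$. Both conditional rejection probabilities therefore equal $\Pr\{Q(W)+16\sigma^2\tr Q_2>0\}+o(1)$, uniformly in $Q$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{power}}

\noindent The size tends to zero by Theorem \ref{null}. Under $H_1$, some row $g$ has $M^\top g=a'\zeta$ with $a/\sqrt q\le|a'|\le a$. For that row,
\begin{equation}\label{expand}
T_{n,K}=\sum_{S\subset[K]}a'^{|S|}\Lambda_S(\zeta).
\end{equation}
Let $\mathcal E$ be the event that both dictionaries satisfy Lemma \ref{lev}. Put $a_0=\min(a,1)$ and $\Delta=\tau_K-\max(\tau,0)>2K\eta$. Then
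\begin{equation}\label{gap}
b_K/a_0=\pi^{1/K}p^{-\Delta+o(1)}.
\end{equation}

\emph{(a) The term $S=[K]$.}
On $\mathcal E$, every $F\in\PP_t$ satisfies $\langle e_j,F\rangle^2\le p^{-2}|F|_j^2\le p^{-1-\eta/2}\|F\|^2$. Hence $\|\Pi_te_j\|^2\le p^{-1-\eta/2}$. Writing $\zeta^t$ for the coordinatewise power and averaging over $\zeta$, we get
\[
E_\zeta\|\Pi_t\zeta^t\|^2\le\pi^2+\pi\sum_j\|\Pi_te_j\|^2=o(\pi).
\]
In every chain (\ref{chain}) that contains a projection, the first projection produces some $\Pi_t\zeta^t$, and only contractions follow. So $\|\psi_\C(\zeta,\ldots,\zeta)-\zeta^m\|=o_P(\sqrt\pi)$ for both dictionaries. Since $\|\zeta^m\|=O_P(\sqrt\pi)$ and $\pi p\to\infty$,
\begin{equation}\label{signal}
\Lambda_{[K]}(\zeta)=p^{-1}\sum_j\zeta_j^K+o_P(\pi)=E\zeta_1^K+o_P(\pi).
\end{equation}
Here $E\zeta_1^K$ equals $\pi$ for even $K$ and $\kappa\pi$ for odd $K$. It is of exact order $\pi$ because $K\in\K$.

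\emph{(b) The terms with $1\le t=|S|<K$.}
Let $V(v)=E\{1_{\mathcal E}\Lambda_S(v)^2\}$ for fixed $v$. This is a homogeneous polynomial of degree $2t$. By Lemma \ref{second}, it is at most $V_0:=p^{4K\eta}b_K^{2(K-t)}$ on $\mathbb B$.

Let $\Upsilon(x)$ be $EV(\zeta)$ computed with $x\in[0,1]$ in place of $\pi$. Then $\Upsilon$ is a polynomial of degree at most $2t$ with values in $[0,V_0]$, so its coefficients are $O(V_0)$. Also $\Upsilon(0)=0$ and $\Upsilon'(0)=\sum_jV(e_j)$. Therefore
\begin{equation}\label{poly}
EV(\zeta)\le\pi\sum_jV(e_j)+C\pi^2V_0,\qquad\sum_jV(e_j)\le CV_0 .
\end{equation}
We also need a second bound,
\begin{equation}\label{diag}
\sum_jV(e_j)\le(C\log p)^Kp^{-t/K}.
\end{equation}
By (F1) and (F2), it suffices to prove $\sum_j\Lambda_S(e_j)^2\le Cp^{-t/K}$ on $\mathcal E$ when the $x_l^0$ are replaced by arbitrary vectors of $\mathbb B$.

Each term of $\Lambda_S(e_j)$ is an inner product of two chains. By taking adjoints, it can be read from either end as a single string of $K$ multiplications and other contractions. Read it from the $\C_1$ end, and let $F$ be the element reached just before the first multiplication by $e_j$, after $t_1$ other multiplications. Define $F'$ and $t_2$ in the same way from the $\C_2$ end. Then $t_1+t_2\le K-t$, and $F$ and $F'$ have norm at most one and do not depend on $j$. The term is bounded in absolute value by
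\[
\|e_jF\|\,\|e_jF'\|=p^{-1}|F|_j|F'|_j,
\]
where for $t=1$ we use $e_j^2=e_j$.

We have $\max_j|F|_j^2\le p^{t_1/m_1}$. If $t_1\ge m_1$, this follows from $\|F\|\le1$. If $t_1<m_1$, apply Lemma \ref{lev} to the last projection used in forming $F$; if there is none, $|F|_j\le1$. Likewise $\max_j|F'|_j^2\le p^{t_2/m_2}$. Consequently
\[
\sum_jp^{-2}|F|_j^2|F'|_j^2\le p^{-1+\min(t_1/m_1,\,t_2/m_2)}\le p^{-1+(t_1+t_2)/K}\le p^{-t/K},
\]
which proves (\ref{diag}).

Since $p^{-t/K}\le b_K^{2t}$, the bounds (\ref{poly}) and (\ref{diag}) give
\[
EV(\zeta)\le Cp^{4K\eta}\big\{\pi\,b_K^{2\max(t,K-t)}+\pi^2b_K^{2(K-t)}\big\}.
\]
Now $2\max(t,K-t)\ge K$ and $b_K\le a_0\le1$. By (\ref{gap}),
\[
\frac{a^{2t}EV(\zeta)}{(\pi a^K)^2}\le Cp^{4K\eta}\Big\{\frac1\pi\Big(\frac{b_K}{a_0}\Big)^K+\Big(\frac{b_K}{a_0}\Big)^2\Big\}\le p^{4K\eta-2\Delta+o(1)}\to0 .
\]
So these terms of (\ref{expand}) are $o_P(\pi a^K)$.

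\emph{(c) Conclusion.}
By (\ref{gap}), $\pi a^K\ge p^{K\Delta-o(1)}b_K^K$, and $\Delta>4\eta$. Hence the critical value in (\ref{reject}) is $o(\pi a^K)$, and $\Lambda_\emptyset=o_P(\pi a^K)$ by Lemma \ref{second}. With (\ref{signal}), this gives $T_{n,K}=a'^KE\zeta_1^K\{1+o_P(1)\}$. The test therefore rejects with probability tending to one. All the bounds are uniform in the error laws, in $u$ and in the free part of $M$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{main}}

\noindent Part (1) follows from Theorem \ref{lower}, since the test that never rejects has risk one. For part (2), list the tests $\phi_{K,1/r}$, with $K$ admissible and $r>K$ an integer, in one sequence. Reject when one of the first $r_p$ of them rejects. By Theorem \ref{null}, we can let $r_p\to\infty$ so slowly that the sum of their sizes tends to zero.

In each case of the theorem, $\tau^*=\tau_K$ for an admissible $K\in\K$. If $\tau<\tau^*$, then $\max(\tau,0)<\tau_K$, so Theorem \ref{power} applies to $\phi_{K,1/r}$ for some fixed $r$. This test is among the first $r_p$ for all large $p$. \hfill$\square$

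\begin{thebibliography}{99}\small
\bibitem{} Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem{} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\bibitem{} Cai, T.~T., Jeng, X.~J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. B} 73, 629--662.
\bibitem{} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{} Cao, M., Zhang, H., Xu, K. and He, D. (2024). Linear hypothesis testing in high-dimensional heteroscedastics via random integration. arXiv:2409.12066.
\bibitem{} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
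\bibitem{} Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\bibitem{} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\bibitem{} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\bibitem{} He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49, 154--181.
\bibitem{} Ingster, Yu.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\bibitem{} Jiang, Y., Wang, X., Wen, C., Jiang, Y. and Zhang, H. (2024). Nonparametric two-sample tests of high dimensional mean vectors via random integration. \emph{J. Amer. Statist. Assoc.} 119, 701--714.
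\bibitem{} Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. \emph{Inf. Inference} 12; arXiv:2110.12966.
\bibitem{} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{} Leek, J.~T. and Storey, J.~D. (2008). A general framework for multiple testing dependence. \emph{Proc. Natl. Acad. Sci. USA} 105, 18718--18723.
\bibitem{} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{} Li, J., Hong, S., Niu, Z. and Bai, Z. (2024). Test for high-dimensional linear hypothesis of mean vectors via random integration. arXiv:2403.07318.
\bibitem{} Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45, 1920--1950.
\bibitem{} Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.
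\bibitem{} Xu, G., Lin, L., Wei, P. and Pan, W. (2016). An adaptive two-sample test for high-dimensional means. \emph{Biometrika} 103, 609--624.
\bibitem{} Zhang, J.-T., Zhou, B. and Guo, J. (2022). Linear hypothesis testing in high-dimensional heteroscedastic one-way MANOVA: a normal reference $L^2$-norm based test. \emph{J. Multivariate Anal.} 187, 104816.
\bibitem{} Zhong, P.-S., Chen, S.~X. and Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. \emph{Ann. Statist.} 41, 2820--2851.
\end{thebibliography}

\end{document}
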